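# Sparse Sections and Kronecker Product Bases: Sinusoidal and Random Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive sensing (CS) of a multidimensional signal often uses the Kronecker product of bases that sparsify its one-dimensional sections. We ask whether sparsity of the sections forces sparsity in this product. In general it does not, and we describe what happens for two families of factors. If every section along dimension $d$ is a sum of at most $K_d$ sinusoids of arbitrary frequencies, then on each residue class modulo an integer $M$ the signal is a sum of at most $K_1\cdots K_D$ chirps whose phase is affine in each variable. The integer $M$ depends only on $D$ and $\max K_d$, although we have no explicit bound for it. For discrete Fourier bases with $D$ and the $K_d$ fixed, the worst-case Kronecker sparsity therefore stays bounded exactly when the pairwise greatest common divisors of the side lengths do. For independent random orthogonal bases, with high probability, every signal with approximately sparse sections is approximately supported on a $2K_1\times\cdots\times2K_D$ box of coefficients, provided that each $K_d$ is below its side length by a polylogarithmic factor.

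## 1 Introduction

### 1.1 CS and sparse sections

CS recovers a signal from few linear measurements once a sparsifying basis is known. For a video or a hyperspectral datacube, such a basis is usually known only along one dimension at a time. A *$d$-section* of a $D$-dimensional signal $x$ is obtained by fixing all indices except the $d$th. Duarte and Baraniuk [1, Section 3.1] assume that each $d$-section is sparse or compressible in a basis $\Psi_d$, and they expand the whole signal as

$$x=(\Psi_1\otimes\cdots\otimes\Psi_D)\Theta .$$

Their decay estimates for $\Theta$, however, start from a smoothness hypothesis on the signal as a whole. This leaves a basic question about the model. *If every $d$-section is $K_d$-sparse in $\Psi_d$, what can be said about $\Theta$?*

If all $d$-sections use the same set $R_d$ of basis vectors, then $\Theta$ is supported on the box $R_1\times\cdots\times R_D$. The difficulty is that each section may choose its own support. We must decide whether the crossings between sections force these choices to be related.

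### 1.2 Stylized examples

Three examples with $D=2$ limit what can be true.

*Fourier bases.* Every row and column of the $N\times N$ signal $e^{2\pi i mn/N}$ is a single Fourier vector, yet its $N^2$ two-dimensional Fourier coefficients all have the same magnitude. Such cross terms occur in practice. The phase of a wideband plane wave on a uniform array contains the product of the sensor index and the frequency index.

*Wavelet bases.* Sum $\psi\otimes\psi$ over the $N/2$ Haar wavelets $\psi$ of the finest scale. Every section is 1-sparse, while $\Theta$ has $N/2$ equal entries.

*Arbitrary bases.* Suppose that $K<N<K^2$. Partition the $N$ row indices into $K+1$ sets of size at most $K-1$. Let $u_j\ne0$ be a combination of the first $K$ vectors of $\Psi_1$ that vanishes on the $j$th set. Then $\sum_j u_j\otimes\psi_{2,j}$ has $K$-sparse sections, but it uses $K+1$ vectors of $\Psi_2$. Thus a $K\times K$ box can be expected only when $K\le\sqrt N$.

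### 1.3 Contributions

We prove three results. First, for exact sums of sinusoids, the first example is the only kind of obstruction, apart from periodic interleaving. After splitting the indices into boundedly many residue classes, the signal is a sum of at most $\prod K_d$ chirps (Theorem 3.1). This holds for every $D$ and every signal size, and the frequencies need not lie on a grid.

Second, we specialize to discrete Fourier bases. For $N_1\times N_2$ images with $K$-sparse sections, the largest number of nonzero entries of $\Theta$ is $\gcd(N_1,N_2)^2$, up to a factor depending only on $K$ (Theorem 4.1). If the side lengths are distinct primes of size at least $4D(\max K_d)^2$, then $\Theta$ lies in a $K_1\times\cdots\times K_D$ box (Theorem 4.2).

Third, for independent random orthogonal bases we obtain a stable result that covers compressible sections, up to nearly linear sparsity (Theorem 5.1). Within that range, sectional decay rates $s_d$ give the Kronecker rate $(\sum_d1/s_d)^{-1}$, which cannot be improved.

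Section 2 collects background. Sections 3, 4 and 5 prove the three results in order. Section 6 discusses earlier work, and Section 7 lists what remains open.

## 2 Background

### 2.1 Sections and boxes

Write $[L]=\{0,\ldots,L-1\}$ and $\mathbf K=(K_1,\ldots,K_D)$, where the $K_d$ are positive integers. A *grid* is a product of $D$ intervals of integers, finite or not, and a signal is a function on a grid. The norm $\|\cdot\|$ is the Euclidean norm of all entries.

Consider the grid $[N_1]\times\cdots\times[N_D]$ with orthonormal bases $\Psi_d$. A *$\mathbf K$-box* is a product $R_1\times\cdots\times R_D$ with $|R_d|\le K_d$. We use two approximation errors:

- $\sigma^{(d)}_K(x)$ is the distance from $x$ to the signals whose $d$-sections are all $K$-sparse in $\Psi_d$;
- $\beta_{\mathbf K}(x)$ is the distance from $x$ to the signals whose coefficients are supported on a $\mathbf K$-box.

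Clearly $\sigma^{(d)}_{K_d}(x)\le\beta_{\mathbf K}(x)$.

When $d$ is fixed, $w_\xi$ denotes the $(D-1)$-dimensional signal that lists the $\xi$th coefficient of each $d$-section. Its norm equals that of the slice of $\Theta$ with $d$th index $\xi$.

### 2.2 Exponential sums and generalized power series

Throughout, $\mathbb F$ is an algebraically closed field of characteristic zero. We use the following standard facts [5].

The sequences $z\mapsto z^j\lambda^z$ on $\mathbb Z$, with $j\ge0$ and $\lambda\in\mathbb F^*$, are linearly independent. The *order* of $g:\mathbb Z\to\mathbb F$ is the rank of the Hankel matrix $(g(i+j))_{i,j\in\mathbb Z}$. It is finite exactly when $g$ is a finite sum $\sum_\lambda p_\lambda(z)\lambda^z$ with nonzero polynomials $p_\lambda$, and it then equals $\sum_\lambda(1+\deg p_\lambda)$. We call these $\lambda$ the *frequencies* of $g$.

A sequence of order at most $L$ with $L$ consecutive zeros vanishes. Applying this one dimension at a time gives the following.

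**Lemma 2.1** *Suppose that every section of a signal is the restriction of a sequence of order at most $L$. If the signal vanishes on a cube $a+[L]^D$ in its grid, then it vanishes everywhere.*

For a divisible subgroup $\Gamma\subseteq\mathbb R$, the *Hahn field* $\mathbb F((t^\Gamma))$ consists of the formal series $\sum_\gamma c_\gamma t^\gamma$ with well-ordered support. It is algebraically closed [6]. If $u$ has only positive exponents, then the supports of the powers $u^j$, $j\ge0$, have a well-ordered union, and each exponent occurs in only finitely many of them [7].

We also need the uncertainty principle for prime lengths.

**Theorem 2.1** [8] *If $p$ is prime, a nonzero combination of at most $L$ Fourier vectors of length $p$ has at most $L-1$ zero entries.*

### 2.3 Random orthogonal matrices

We use concentration on the sphere and volumetric bounds for nets, as presented in [9], together with two further tools from that book.

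*Maurey's lemma* states that a point in the convex hull of a set of unit vectors is within $m^{-1/2}$ of an average of $m$ of them.

*Dudley's inequality*, combined with concentration on $SO(n)$ and its other coset, takes the following form. Let $U$ be uniform in $O(n)$ with $n\ge3$. Let $\mathcal Y\ni0$ be a set of matrices of norm at most one, with covering numbers $\mathcal N(\varepsilon)$. With probability at least $1-2e^{-u^2}$,

$$\sup_{Y\in\mathcal Y}|\langle U,Y\rangle|\le \frac{C}{\sqrt n}\left(\int_0^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+u\right). \tag{1}$$

## 3 Multidimensional Signals with Sinusoidal Sections

### 3.1 Chirp sums

For $n\in\mathbb Z^D$ and $S\subseteq\{1,\ldots,D\}$, put $n_S=\prod_{d\in S}n_d$. A map from $\mathbb Z^D$ to an abelian group is *multi-affine* if, in additive notation, it has the form $\sum_Sn_S\gamma_S$. Its values on any cube $a+\{0,1\}^D$ generate a subgroup that contains all its values.

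**Definition 3.1** A *chirp* over $\mathbb F$ is a function

$$\chi(n)=\prod_{S\ne\emptyset}q_S^{\,n_S},\qquad q_S\in\mathbb F^*.$$

Its *$d$th frequency law* is $\chi(n+e_d)/\chi(n)$, a multi-affine function of the variables other than $n_d$. Given subgroups $G_d\subseteq\mathbb F^*$, a *$\mathbf K$-chirp sum over $(G_d)$* is a linear combination of chirps that have, for each $d$, at most $K_d$ distinct $d$th frequency laws, all with values in $G_d$.

A chirp is determined by its $D$ laws, so such a sum has at most $\prod K_d$ terms. Each of its $d$-sections is a combination of at most $K_d$ exponentials with frequencies in $G_d$. The following theorem is a converse.

**Theorem 3.1** *For all $K,D\ge1$ there is a positive integer $M=M(K,D)$ with the following property. Let $x$ be a complex signal on any $D$-dimensional grid, let $G_1,\ldots,G_D$ be subgroups of $\mathbb C^*$, and let $K_d\le K$. Suppose that each $d$-section is a combination of at most $K_d$ exponentials $\lambda^z$ with $\lambda\in G_d$. Then for every $r\in\mathbb Z^D$, the signal $n\mapsto x(r+Mn)$ agrees on its domain with a $\mathbf K$-chirp sum over $(G_d)$.*

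In words, within a residue class the frequencies can move from section to section only along $K_d$ fixed multi-affine laws. Taking $G_d$ to be the unit circle covers sinusoids of arbitrary frequency. Taking the $N_d$th roots of unity covers Fourier bases. Cosine bases are covered after doubling $K_d$.

The residue classes cannot be omitted. Let $x(m,n)$ equal $\alpha^m$ when $m,n$ are both even, $1$ when both are odd, and $0$ otherwise. Each section has at most two frequencies. Those of the 1-sections alternate between $\{\pm\alpha\}$ and $\{\pm1\}$. A law satisfies $\lambda(0)\lambda(2)=\lambda(1)^2$, so two laws cannot produce this pattern unless $\alpha^4=1$.

The proof encodes each section along the last dimension as one element of a larger field. This lowers the dimension by one, at the price of working over general fields and allowing polynomial amplitudes.

### 3.2 Chirp polynomials

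A *chirp polynomial* is a finite sum of products of a polynomial and a chirp. Its sections have bounded order. For a subgroup $G\subseteq\mathbb F^*$, let $\mathcal R(G)$ be the ring of chirp polynomials formed with $G$-valued chirps. This ring is invariant under translations.

Given finitely many distinct multi-affine maps into a torsion-free group, there is a nonzero integer polynomial that vanishes wherever two of them agree. Indeed, their coefficients generate a free abelian group, and we can multiply together one nonzero coordinate of each difference. We call this a *separating polynomial*.

**Lemma 3.1** *If $G$ is torsion-free, the products of a monomial and a $G$-valued chirp are linearly independent, and $\mathcal R(G)$ is an integral domain.*

*Proof.* We use induction on $D$, the case $D=0$ being trivial. Write $n=(m,z)$ with $z=n_D$. A chirp equals $\chi(m,0)\lambda(m)^z$, where $\lambda$ is its last law. Any linear combination of our products can therefore be grouped as

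$$\sum_{\lambda,j}c_{\lambda,j}(m)\,z^j\lambda(m)^z, \tag{2}$$

where the laws $\lambda$ are distinct and each $c_{\lambda,j}$ belongs to $\mathcal R(G)$ in $D-1$ variables.

Suppose that (2) vanishes, and let $\Delta$ be a separating polynomial for the laws. Independence in one variable gives $\Delta c_{\lambda,j}=0$. By induction, all coefficients of each $c_{\lambda,j}$ vanish.

It follows that $\mathcal R(G)$ is the group ring of a torsion-free abelian group over a polynomial ring. Such a ring is a domain. □

Torsion can be removed by *decimation*. If $G$ is finitely generated and its torsion subgroup has order $M$, then $G^M=\{g^M:g\in G\}$ is torsion-free. Each substitution $n\mapsto r+Mn$ maps $\mathcal R(G)$ into the domain $\mathcal R(G^M)$.

**Lemma 3.2** *Let $F$ be a chirp polynomial on $\mathbb Z^\ell$ over the field $\mathbb F((t^\Gamma))$. Suppose that each value $F(m)$ is a series with at most $K$ nonzero terms. Then*

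$$F(m)=\sum_Qc_Q(m)\,t^{Q(m)}, \tag{3}$$

*where the sum runs over finitely many distinct multi-affine maps $Q:\mathbb Z^\ell\to\Gamma$, and the $c_Q$ are nonzero chirp polynomials over $\mathbb F$.*

*Proof.* Write each chirp parameter of $F$ as $\alpha t^e(1+u)$, where $\alpha\in\mathbb F^*$ and $u$ has only positive exponents. For $k\in\mathbb Z$ we have $(1+u)^k=\sum_j\binom kj u^j$. By Section 2.2, each coefficient of this series is a polynomial in $k$, and its support lies in a well-ordered set independent of $k$. Multiplying out gives

$$F(m)=\sum_{E\in\mathcal E}\ \sum_{\gamma\in W}c_{E,\gamma}(m)\,t^{E(m)+\gamma}.$$

Here $\mathcal E$ is a finite set of multi-affine maps with $E(0)=0$, and $W$ is well ordered. All $c_{E,\gamma}$ lie in $\mathcal R(G)$, where $G$ is generated by the finitely many $\alpha$. We must show that only finitely many of them are nonzero.

The difference of two distinct members of $\mathcal E$ is a nonconstant real polynomial. Choose $v\in\mathbb Z^\ell$ at which the top-degree part of each such difference is nonzero. As $s\to\infty$, each $(E'-E)(a+sv)$ tends to $+\infty$ or $-\infty$, with a sign that does not depend on $a$. This orders $\mathcal E$ totally.

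Suppose that some $E$ has infinitely many nonzero $c_{E,\gamma}$, and take the least such $E$. Decimate so as to remove the torsion of $G$. On one of the finitely many residue classes, some $K+1$ functions $c_{E,\gamma_0},\ldots,c_{E,\gamma_K}$ all have nonzero restrictions. By Lemma 3.1, their product $c$ is a nonzero chirp polynomial.

By Lemma 2.1, there is an $L$ such that every cube $sv+[L]^\ell$ contains a point $m$ with $c(m)\ne0$. For large $s$, the exponents $E(m)+\gamma_j$ exceed the finitely many exponents contributed by the maps $E'<E$. They are also smaller than $E'(m)+\min W$ for every $E'>E$. None of these $K+1$ terms can cancel in $F(m)$, which contradicts the hypothesis. □

### 3.3 Signals on the whole lattice

**Theorem 3.2** *If every section of $f:\mathbb Z^D\to\mathbb F$ has order at most $K$, then $f$ is a chirp polynomial.*

*Proof.* We use induction on $D$, for all fields $\mathbb F$ at once. The case $D=1$ is in Section 2.2. We may assume that $\mathbb F$ is countable, by passing to the algebraic closure of the field generated by the values of $f$.

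*Step 1: encoding the last variable.* The group $\mu$ of roots of unity is divisible, so $\mathbb F^*=\mu\times\Lambda$, where $\Lambda$ is a countable torsion-free divisible group. Identify $\mathbb Q\times\Lambda$ with a subgroup $\Gamma$ of $\mathbb R$. For $r\in\mathbb Z$, define a linear map $\phi_r$ from the sequences of finite order to $\mathbb F((t^\Gamma))$ by

$$\phi_r\big(z^j(\zeta\lambda)^z\big)=\zeta^r\,t^{(j,\lambda)},\qquad \zeta\in\mu,\ \lambda\in\Lambda .$$

This is a ring homomorphism. Put $F_r(m)=\phi_r(f(m,\cdot))$ for $m\in\mathbb Z^{D-1}$. Each value of $F_r$ has at most $K$ terms.

Fix a Hankel minor of $f$ of size $K+1$ along a dimension $d<D$, and regard it as a function of $z=n_D$. It is the zero sequence. Applying $\phi_r$ shows that the corresponding minor of $F_r$ vanishes. Hence the sections of $F_r$ have order at most $K$.

By induction, $F_r$ is a chirp polynomial over $\mathbb F((t^\Gamma))$. Lemma 3.2 gives a finite expansion

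$$F_r(m)=\sum_Qc_{r,Q}(m)\,t^{(j_Q(m),\,\lambda_Q(m))}. \tag{4}$$

*Step 2: the maps $j_Q$ are constant.* Let $\Delta$ be a separating polynomial for the maps $Q$ in (4). Wherever $\Delta c_{r,Q}\ne0$, the exponent $Q(m)$ occurs in $F_r(m)$, so $j_Q(m)\in[K]$. Therefore

$$c_{r,Q}\,\Delta\prod_{j\in[K]}(j_Q-j)=0.$$

Decimate and apply Lemma 3.1 on a residue class where $c_{r,Q}$ is not identically zero. One factor $j_Q-j$ must be the zero polynomial.

*Step 3: only finitely many roots of unity occur.* Suppose that $z^j(\zeta\lambda)^z$ occurs in $f(m,\cdot)$. As a function of $r$, the coefficient of $t^{(j,\lambda)}$ in $F_r(m)$ is a nonzero sum of at most $K$ exponentials. It is therefore nonzero for some $r\in[K]$. Hence $\lambda=\lambda_Q(m)$ for one of the finitely many $Q$ that occur in $F_0,\ldots,F_{K-1}$.

Let $\mathbb L$ be the field generated by the parameters of these $\lambda_Q$ and by the values of $f$ on $[2K]^D$. It is finitely generated and contains every such $\lambda$.

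If $\tau$ is an automorphism of $\mathbb F$ over $\mathbb L$, then $\tau\circ f-f$ vanishes by Lemma 2.1. Thus $\tau$ permutes the at most $K$ frequencies of $f(m,\cdot)$. Since $\tau$ fixes $\lambda$, the root $\zeta$ has at most $K$ conjugates over $\mathbb L$. Its minimal polynomial has coefficients in the number field $\mathbb L_0=\mathbb L\cap\overline{\mathbb Q}$, so

$$[\mathbb Q(\zeta):\mathbb Q]\le K\,[\mathbb L_0:\mathbb Q].$$

Only finitely many roots of unity satisfy this bound. Let $P$ be a common multiple of their orders.

*Step 4: decoding.* For $z\equiv r\pmod P$ we have $\zeta^z=\zeta^r$ for every $\zeta$ that occurs. Replacing $t^{(j,\lambda)}$ by $z^j\lambda^z$ in (4) gives

$$f(m,z)=\sum_Qc_{r,Q}(m)\,z^{j_Q}\lambda_Q(m)^z .$$

The right side is a chirp polynomial, and so is the indicator of $z\equiv r\pmod P$. Multiplying the two and summing over $r\in[P]$ completes the proof. □

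We next count the frequency laws.

**Lemma 3.3** *Suppose that each $d$-section of $f:\mathbb Z^D\to\mathbb F$ is a combination of at most $K_d$ exponentials with frequencies in a group $G_d$. Then for some $M$, which may depend on $f$, every function $n\mapsto f(r+Mn)$ is a $\mathbf K$-chirp sum over $(G_d)$.*

*Proof.* By Theorem 3.2 and decimation, we can choose $M$ so that each $g(n)=f(r+Mn)$ lies in $\mathcal R(G)$ with $G$ torsion-free. The sections of $g$ still satisfy the hypothesis.

Fix $d$, and write $g$ in the form (2) with $z=n_d$, keeping only the nonzero $c_{\lambda,j}$. Put $h=\Delta\prod c_{\lambda,j}$, where $\Delta$ separates the laws. By Lemma 3.1, the product of the translates of $h$ by $\{0,1\}^{D-1}$ is nonzero. Hence $h$ has no zero on some cube $a+\{0,1\}^{D-1}$.

At each point of this cube, all terms of (2) appear in the $d$-section without cancellation. It follows that only $j=0$ occurs and that there are at most $K_d$ laws. Each law takes values in $G_d$ on the cube, and hence everywhere. These conclusions hold for every $d$, and the expansion of $g$ is unique by Lemma 3.1. □

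### 3.4 Signals of arbitrary size

*Proof of Theorem 3.1.* The class of $\mathbf K$-chirp sums over $(G_d)$ is preserved by the substitutions $n\mapsto a+bn$, with $a\in\mathbb Z^D$ and $b$ a positive integer. Thus we may translate grids, and if $M$ works for a signal then so do its multiples.

We use induction on $D$, with $M(K,1)=1$. Suppose that the theorem fails for $(K,D)$. For each $i$, choose a signal $x_i$, with groups $G_{d,i}$, for which $i!$ does not work.

For $i\ge M(K,D-1)$, every side of the grid of $x_i$ has more than $i!$ points. Otherwise each residue class modulo $i!$ would meet the grid within one $(D-1)$-dimensional slice. The induction hypothesis would apply there, with the constant law $1$ in the remaining dimension. After translation, we may therefore assume that the grids contain any fixed finite set for all large $i$.

Fix a nonprincipal ultrafilter on the indices $i$. The tuple $\mathbf K$ is the same for almost all $i$. The ultrapower $\mathbb F$ of $\mathbb C$ is algebraically closed of characteristic zero. Let $f(n)\in\mathbb F$ be the class of $(x_i(n))_i$, and let $G_d$ be the ultraproduct of the groups $G_{d,i}$. Taking classes of the amplitudes and frequencies in each section shows that $f$ satisfies the hypothesis of Lemma 3.3. Let $M$ be given by that lemma.

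The chirp sums $f(r+Mn)$, $r\in[M]^D$, involve finitely many coefficients and parameters. Choose complex representatives for them. The conditions of Definition 3.1 amount to finitely many equalities between parameters and memberships $q_S\in G_d$ for $d\in S$. For almost all $i$, the representatives therefore define $\mathbf K$-chirp sums $g_{r,i}$ over $(G_{d,i})$, and

$$g_{r,i}(n)=x_i(r+Mn)\qquad\text{for all } n\in[2K]^D,\ r\in[M]^D .$$

The difference of the two sides has sections of order at most $2K$. By Lemma 2.1, it vanishes on its whole domain. Thus $M$ works for almost all $x_i$. So does $i!$ once $i\ge M$, which is a contradiction. □

## 4 Case Study: Kronecker Products of Fourier Bases

In this section $D\ge2$, and $\Psi_d$ is the discrete Fourier basis of length $N_d$. We assume that each $d$-section of $x$ is $K_d$-sparse, and we put $K=\max K_d$.

### 4.1 Arbitrary side lengths

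**Theorem 4.1** *Let $g=\max_{d\ne e}\gcd(N_d,N_e)$ and $M=M(K,D)$. Then $\Theta$ has at most*

$$M^{2D}\,g^{D(D-1)}\prod_dK_d$$

*nonzero entries. Conversely, some signal with 1-sparse sections has $g^2$ nonzero entries of equal magnitude. If every $N_d$ is coprime to $M$, then $x$ itself is a $\mathbf K$-chirp sum.*

*Proof.* Extend $x$ periodically to $\mathbb Z^D$, and apply Theorem 3.1 with $G_d$ the group of $N_d$th roots of unity. The parameters of each resulting chirp satisfy $q_S\in\bigcap_{d\in S}G_d$. The chirp is thus a plane wave times a function with period $\operatorname{lcm}_{e\ne d}\gcd(N_d,N_e)\le g^{D-1}$ in $n_d$. It is therefore a combination of at most $g^{D(D-1)}$ plane waves.

A plane wave on a residue class extends to a plane wave on $\mathbb Z^D$. There are $M^D$ classes, and the indicator of each is a combination of $M^D$ plane waves. Since distinct plane waves are linearly independent, the upper bound follows.

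For the lower bound, take $e^{2\pi i n_dn_e/g}$, where $\gcd(N_d,N_e)=g$. For the last claim, choose $M'$ with $MM'\equiv1$ modulo every $N_d$, and use $x(n)=x(MM'n)$. □

For images, the two bounds agree up to a factor depending only on $K$. On an $N\times N$ grid, sparse sections allow $\Theta$ to be completely dense. On an $N\times(N+1)$ grid, they bound the sparsity of $\Theta$ independently of $N$.

### 4.2 Distinct prime side lengths

For distinct primes, a separate argument gives explicit constants. It uses reduction modulo a prime, as in the proofs of Theorem 2.1 in [8, 10].

**Theorem 4.2** *If the $N_d$ are distinct primes with $N_d\ge4DK^2$, then $\Theta$ is supported on a $\mathbf K$-box.*

*Proof.* We first consider a two-dimensional slice $x(m,y)$ with side lengths $p\ne q$, so that $p,q\ge8K^2$. We claim that the sections $x(m,\cdot)$ together use at most $2K$ frequencies.

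Let $S_y$ and $T_m$ be the frequency sets of $x(\cdot,y)$ and $x(m,\cdot)$. Let $T$ consist of the frequencies that lie in at least half of the sets $T_m$, and put $b=|T|\le2K$. Put $S=\bigcup_{y\in[b]}S_y$.

By Vandermonde interpolation, there is a signal $x'$ whose 2-sections have frequencies in $T$ and which agrees with $x$ for $y\in[b]$. Its 1-sections have frequencies in $S$. The difference $h=x-x'$ satisfies three conditions:

1. The frequencies of $h(\cdot,y)$ lie in $S_y\cup S$, which has at most $3K^2$ elements.
2. The frequencies of $h(m,\cdot)$ lie in $T_m\cup T$.
3. $h(m,y)=0$ for $y\in[b]$.

These are homogeneous linear equations over the $pq$th cyclotomic field. Suppose that they have a nonzero solution. Then they have one over that field, and we can scale it to have a nonzero reduction $\bar h$ modulo a prime above $p$. Under reduction, the $p$th roots of unity become $1$, the $q$th roots remain distinct, and $q$ remains invertible.

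By condition 1, the forward difference of order $3K^2$ annihilates $\bar h(\cdot,y)$. Hence $\bar h(\cdot,y)$ is a polynomial in $m$ of degree less than $3K^2<p/2$. The same holds for each Fourier coefficient $\sum_y\bar h(m,y)\bar\eta^{-y}$. For $\eta\notin T$, this coefficient has more than $p/2$ zeros by condition 2, so it vanishes identically.

Thus $\bar h(m,\cdot)$ is a combination of $b$ distinct exponentials. It has $b$ consecutive zeros by condition 3, so $\bar h=0$. This contradiction gives $x=x'$ and proves the claim.

Now fix $d$ in the full signal. By the claim, every section of every $w_\xi$ is $2K$-sparse. Applying Theorem 2.1 one dimension at a time, we see that a nonzero $w_\xi$ is nonzero on a fraction of its grid that is at least

$$\prod_{e\ne d}\Big(1-\frac{2K-1}{N_e}\Big)>1-\frac1{2K}\ge\frac{K_d}{K_d+1}.$$

At each point, at most $K_d$ of the $w_\xi$ are nonzero. Averaging over the grid shows that fewer than $K_d+1$ of them are nonzero signals. □

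The construction in the third example of Section 1.2 needs only $K\le N_1<K^2$ and $K<N_2$. The quadratic dependence on $K$ is therefore necessary.

## 5 Compressible Sections in Random Bases

### 5.1 Approximation by a box

We now turn to real signals whose sections are only approximately sparse. Let $N_{\min}$ and $N_{\max}$ be the smallest and largest side lengths.

**Theorem 5.1** *For each $D\ge2$ there are constants $c,C>0$ with the following property. Let the $\Psi_d$ be independent and uniformly distributed in $O(N_d)$, with $N_d\ge3$. With probability at least $1-Ce^{-cN_{\min}}$,*

$$\beta_{2\mathbf K}(x)\le C\sum_{d=1}^D\sigma^{(d)}_{K_d}(x) \tag{5}$$

*holds simultaneously for all real signals $x$ and all $\mathbf K$ with $K_d\le cN_d/\log^3N_{\max}$.*

The signal may depend on the bases. Independence cannot be dropped: if $\Psi_2=\Psi_1^T$, the image $x=\Psi_1$ has 1-sparse sections and $\Theta=\Psi_1^T$.

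To interpret (5), suppose that $\sigma_K^{(d)}(x)\le K^{-s_d}$ for all $K\ge1$ and all $d$, and define $s$ by $1/s=\sum_d1/s_d$. For $L\ge1$, put $K_d=\lceil L^{s/s_d}\rceil$. Whenever these $K_d$ lie in the permitted range, (5) approximates $x$ to within $CDL^{-s}$ using at most $4^DL$ Kronecker coefficients.

No choice of orthonormal bases gives a better exponent. Let $\Theta$ be constant on a box with sides $K_d$ and zero elsewhere, with norm $L^{-s}$. This signal satisfies the sectional bounds, and any $L/2$ coefficients leave an error of at least $L^{-s}/\sqrt2$. The sharp rate is thus the harmonic mean of the $s_d$ divided by $D$.

### 5.2 Two properties of a random basis

The first property is standard. It says that sparse combinations of basis vectors are spread out.

**Lemma 5.1** *For each $\alpha\in(0,1)$ there are $\kappa\in(0,\frac12]$ and $C$ such that, with probability at least $1-Ce^{-\kappa n}$, a uniform $U\in O(n)$ satisfies*

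$$\|(U\theta)_T\|\ge\kappa\|\theta\|$$

*for all $\kappa n$-sparse $\theta$ and all index sets $T$ with $|T|\ge\alpha n$.*

*Proof.* The function $\varphi(u)=\min_{|T|\ge\alpha n}\|u_T\|$ is 1-Lipschitz. By the law of large numbers for Gaussian coordinates, its median on the sphere is at least some $a(\alpha)>0$ for large $n$. For a fixed unit vector $\theta$, concentration gives $\varphi(U\theta)\ge a/2$ except with probability $2e^{-c(\alpha)n}$.

The $\kappa n$-sparse unit vectors have an $a/4$-net of size at most $(12e/(a\kappa))^{\kappa n}$. For small $\kappa\le a/4$, a union bound gives $\varphi(U\theta)\ge a/4$ for all of them. Small $n$ are absorbed into $C$. □

The second property rules out analogues of the Fourier chirp.

**Lemma 5.2** *For each $\eta>0$ there is $\delta>0$ with the following property. Let $3\le n'\le n$, fix $V\in O(n')$, and let $U$ be uniform in $O(n)$. Put $k=\delta n/\log^3n$. With probability at least $1-2e^{-\delta n}$,*

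$$|\langle U^TA,BV\rangle|\le\eta\|A\|\|B\|$$

*for all $n\times n'$ matrices $A,B$ with $k$-sparse columns.*

*Proof.* We may assume $1\le k\le n$. The inner product equals $\langle U,AV^TB^T\rangle$. We apply (1) to the set $\mathcal Y$ of matrices $Y=AV^TB^T$ with $\|A\|,\|B\|\le1$, using two covering estimates.

Each of $A$ and $B$ has at most $kn$ nonzero entries. Covering them directly gives

$$\log\mathcal N(\varepsilon)\le Ckn\log(n/\varepsilon),\qquad 0<\varepsilon\le1. \tag{6}$$

For the second estimate, write $Y=\sum_ja_jz_j^T$, where $a_j$ and $z_j$ are the columns of $A$ and $BV$. We have $\sum_j\|a_j\|\|z_j\|\le1$. By Maurey's lemma, $Y$ is within $m^{-1/2}$ of an average of $m$ matrices $az^T$, where $a,z$ are unit vectors and $a$ is $k$-sparse.

Round each $a$ to a fixed $m^{-1/2}$-net of the $k$-sparse unit vectors, of size at most $(3n\sqrt m)^k$. Let $P$ be the orthogonal projection onto the span of the rounded vectors. Then $\|Y-PY\|\le2m^{-1/2}$. The same argument for $Y^T$ gives a projection $P'$ of the same kind, and

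$$\|Y-PYP'\|\le4m^{-1/2}.$$

There are at most $(3n\sqrt m)^{2km}$ pairs $(P,P')$. For each pair, $PYP'$ lies in the unit ball of a space of dimension at most $m^2$. Covering these balls to accuracy $m^{-1/2}$ and taking $m=\lceil25/\varepsilon^2\rceil$ gives

$$\log\mathcal N(\varepsilon)\le C(k\varepsilon^{-2}+\varepsilon^{-4})\log n,\qquad n^{-1/2}\le\varepsilon\le1. \tag{7}$$

Use (6) below $\varepsilon=(kn)^{-1/4}$ and (7) above it. The integral in (1) is at most

$$C\big(\sqrt k\,\log^{3/2}n+(kn)^{1/4}\log^{1/2}n\big)\le C'\delta^{1/4}\sqrt n .$$

Take $u=\sqrt{\delta n}$ and choose $\delta$ small. □

### 5.3 From planes to the whole signal

*Proof of Theorem 5.1.* Constants may depend on $D$. Take $\kappa$ from Lemma 5.1 with $\alpha=2^{-D}$, and take $\delta\le\kappa$ from Lemma 5.2 with $\eta=\kappa^2/2$.

We work on the event that Lemma 5.1 holds for every $\Psi_d$ and $\Psi_d^T$, and that Lemma 5.2 holds for every pair of factors, with the larger one as $U$. By independence and a union bound, this event has the stated probability for some $c\le\kappa\delta$. Put $\varepsilon=\sum_d\sigma^{(d)}_{K_d}(x)$.

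*Step 1: one plane.* Let $X=U\Theta_XV^T$ be a two-dimensional slice of size $n\times n'$, with $n\ge n'$. Relabel its sparsity levels as $K_1,K_2$, and let $\rho$ be the larger of its two sectional errors. There are a matrix $A$ with $K_2$-sparse rows and a matrix $B$ with $K_1$-sparse columns such that

$$\|U\Theta_X-A\|\le\rho,\qquad\|\Theta_XV^T-B\|\le\rho .$$

Let $I$ index the rows of $B$ with more than $\kappa n'$ nonzero entries. Let $J$ index the columns of $A$ with more than $k=\delta n/\log^3n$ nonzero entries. Counting entries gives

$$|I|\le K_1/\kappa\le\kappa n,\qquad |J|\le nK_2/k\le\kappa n'.$$

Let $P$ and $Q$ be the coordinate projections onto the complements of $I$ and $J$. Put $A'=AQ$, $B'=PB$ and $Z=P\Theta_XQ$.

Both $PU^TA'$ and $B'VQ$ are within $\rho$ of $Z$. The columns of $A'$ are $\kappa n$-sparse and the rows of $B'$ are $\kappa n'$-sparse. With $\omega=\|Z\|+\rho$, Lemma 5.1 for $U^T$ and $V^T$ gives

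$$\|A'\|\le\omega/\kappa,\qquad\|B'\|\le\omega/\kappa .$$

On the other hand, $\|Z\|^2=\langle\Theta_XQ,P\Theta_X\rangle$, and these two matrices are within $\rho$ of $U^TA'$ and $B'V$. The columns of both $A'$ and $B'$ are $k$-sparse, since $K_1\le k$. Lemma 5.2 gives

$$(\omega-\rho)^2\le\eta\|A'\|\|B'\|+\rho(\|A'\|+\|B'\|)+\rho^2\le\frac{\omega^2}2+\frac{2\rho\omega}\kappa+\rho^2 .$$

Hence $\omega\le4(1+1/\kappa)\rho$. It follows that $\|\Theta_XQ\|+\|P\Theta_X\|\le C\rho$, so $\Theta_X$ is within $C\rho$ of its restriction to $I\times J$.

Now fix $d$. Summing the squares of these bounds over all slices in the directions $(d,e)$, we obtain

$$\sum_\xi\sigma^{(e)}_{\kappa N_e}(w_\xi)^2\le C\varepsilon^2\qquad\text{for each }e\ne d. \tag{8}$$

*Step 2: spreading.* Let $w$ be a signal in $\ell\le D-1$ of the dimensions, and let $T$ be a subset of its grid of density at least $2^{\ell-D}$. We claim that

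$$\|w\|^2\le C\Big(\|w_T\|^2+\sum_e\sigma^{(e)}_{\kappa N_e}(w)^2\Big). \tag{9}$$

For $\ell=1$, this follows from Lemma 5.1 and the triangle inequality.

For $\ell>1$, consider the slices obtained by fixing the last index. Let $T'$ be the union of those in which $T$ has density at least $2^{\ell-1-D}$. They form a fraction at least $2^{\ell-1-D}$ of all slices. By induction on each such slice, $\|w_{T'}\|^2$ is bounded by the right side of (9). Applying the case $\ell=1$ to every section along the last dimension, with the set $T'$, proves (9).

*Step 3: the box.* For each $d$-section, choose the support of a best $K_d$-term approximation. Let $R_d$ consist of the indices chosen by more than half of the sections. Then $|R_d|<2K_d$.

Let $T_\xi$ be the set of sections that do not choose $\xi$. It has density at least $1/2$ when $\xi\notin R_d$, and

$$\sum_\xi\|(w_\xi)_{T_\xi}\|^2=\sigma^{(d)}_{K_d}(x)^2\le\varepsilon^2.$$

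By (8) and (9), $\sum_{\xi\notin R_d}\|w_\xi\|^2\le C\varepsilon^2$. This sum is the energy of the entries of $\Theta$ whose $d$th index lies outside $R_d$. Summing over $d$ bounds the energy outside $R_1\times\cdots\times R_D$ and proves (5). □

## 6 Related work

Work on Kronecker CS after [1] has developed algorithms and restricted isometry bounds for coefficients supported on a box or on a hierarchy of blocks [2, 3, 4]. These results take the joint structure of $\Theta$ as a hypothesis. Theorems 4.2 and 5.1 derive it from the sections. Inequality (5) resembles robust testability of product codes [16]. There the sections are compared with one fixed subspace, whereas here each section chooses its own.

The closest antecedent of Theorem 3.2 that we know is Ronkin's description of entire functions that are exponential polynomials in each variable separately, in which multilinear exponents also appear [12]. Our signals are given only at integer points, possibly finitely many, so roots of unity must be controlled. Decimation for this purpose is a standard device for recurrence sequences [5].

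The concatenation theorems of Tao and Ziegler [13] show that structure of a given degree along separate directions implies joint structure of higher degree. Their opening observation, that separately affine functions are multi-affine, underlies the case $K=1$ of our question. They also use nonstandard analysis to obtain uniformity. Their conclusions for sums of sinusoids concern Gowers anti-uniformity and characteristic factors, and do not give a finite expansion. In [13, Remark 1.18] they ask whether separately Lipschitz nilsequences are joint nilsequences. Theorem 3.1 gives an exact counterpart for sums of boundedly many sinusoids, but does not settle the Lipschitz question.

For $D=2$ and Fourier bases, the row transform and the column transform of $x$ form a Fourier pair whose support sizes have product at most $K_1K_2N_1N_2$. This links that case to near-equality in the Donoho–Stark uncertainty principle [14]. On $\mathbb F_p^2$, Biró and Lev [15] classify the functions with support product below $3p(p-2)$. The reformulation does not cover frequencies off the grid, or the chirps of degree three and higher that appear when $D\ge3$.

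Finally, the combination of Maurey's lemma and Dudley's inequality in Lemma 5.2 follows Rudelson and Vershynin [11].

## 7 Conclusions and Further Work

Whether sparse sections justify a Kronecker product sparsifying basis depends on how the factors relate to one another. For Fourier bases of distinct, sufficiently large prime lengths, exactly sparse sections force a box of coefficients. For independent random bases they do so stably, up to nearly linear sparsity. For general sinusoids, the Kronecker basis must be supplemented by chirps, and a number of chirps independent of the signal size then suffices.

Several questions remain. Our proof gives no explicit bound on $M(K,D)$, and the results for sinusoids assume exact sparsity. We do not know whether the logarithms in Theorem 5.1 are necessary. For wavelet factors we have given only a counterexample, and a description of all signals with wavelet-sparse sections would complement the Besov-space analysis of [1].
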